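\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Mb}{\overline{\mathcal{M}}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\lmax}{\lambda_{\max}}

\title{A short proof of the logarithmic regret lower bound for
continuous-time average-reward Markov decision processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

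\begin{abstract}
We give a short proof of the instance-dependent regret lower bound of Gao
and Zhou for continuous-time Markov decision processes with average reward.
The assumptions and the constant are unchanged, and the horizon may be
measured in decisions or in elapsed time. The proof subtracts the Bellman
equations of two models, weights the difference by the posterior probability
of the second model, and sums over time. It needs no tail bound on visits to
a state, no law of large numbers and no comparison of point processes.
\end{abstract}

\section{Introduction}

In reinforcement learning, an agent controls a system whose dynamics it does
not know. It has to keep trying actions that look inferior, since the data
may be misleading, and each trial costs some reward. The total cost is the
\emph{regret}. An instance-dependent lower bound says how much regret is
unavoidable on a given system for an algorithm that does well on all systems.

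We study this question for continuous-time Markov decision processes
(CTMDPs) with finitely many states and actions, under the long-run average
criterion. Consecutive decisions are separated by exponential holding times,
and neither the rates nor the transition probabilities are known. Gao and
Zhou \cite[Theorem~3.1]{GZ} prove that a uniformly fast convergent algorithm
has expected regret at least $(C(\M)-o(1))\log T$ by time $T$, where $C(\M)$
is an explicit constant of the model $\M$. They also prove this with the
number of decisions in place of $T$. Our purpose is to give a simpler proof
of that theorem. Their paper separately analyzes an upper confidence
algorithm, which we neither use nor revisit.

Bounds of this kind originate with Lai and Robbins \cite{LR} for bandits.
Burnetas and Katehakis \cite{BK} obtain the version for irreducible
discrete-time MDPs, and the proof in \cite{GZ} is modeled on theirs. It
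splits an event according to the size of a likelihood ratio and controls the
running maximum of that ratio by the strong law of large numbers. It also
imports \cite[Proposition~2]{BK}, by which every state is, with high
probability, visited linearly often under every algorithm. Two comparisons
with Poisson processes then translate between decisions and time.

For bandits there are proofs of a few lines, by Garivier, M\'enard and
Stoltz \cite{GMS} and by Lattimore and Szepesv\'ari \cite[Chapter~16]{LS}.
They exploit the fact that the best arm is played nearly all the time. This
fails in an MDP, where an action is available only when the process is in
the right state. The shortest earlier proof for MDPs that we know is the
discrete-time one of Ok, Proutiere and Tranos \cite{OPT}. They replace the
law of large numbers by the data-processing inequality, but they must still
construct a test event and estimate its probability in two models, for which
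they again need the tail bound of \cite[Proposition~2]{BK}. More recently,
Boone and Maillard \cite{BM} treat communicating discrete-time MDPs, and
Balsubramani \cite{Bal} measures the loss at each step of the
data-processing argument.

Our proof differs from those of \cite{BK,GZ,OPT} in two ways. First, it has
no test event and never counts visits to a state. Take an alternative model
that differs from $\M$ at one state--action pair. Subtracting the two
Bellman equations shows that, in the alternative, every step away from this
pair loses a fixed amount, up to a telescoping term. The posterior
probability of the alternative does not move during these steps, so we can
multiply by it and keep the telescoping. Summing gives one inequality, valid
for all algorithms and horizons, and the lower bound is its logarithm.

Second, we pass between decisions and time by a single one-sided inequality,
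which comes from the monotonicity of the accumulated suboptimality gaps. It
transfers the hypothesis from time to decisions, and it also transfers the
conclusion back. The corresponding steps in \cite{GZ} apply bounds for
deterministic horizons conditionally on a random horizon. That requires
further justification, because the horizon and the regret are dependent. No
such conditioning occurs here.

Several ingredients are standard, and we prove them where they are used.
Writing regret as a sum of gaps follows \cite[Proposition~1]{BK} and
\cite{GZ}. Averaging gaps over a stationary distribution is the usual policy
improvement argument \cite{Put}. Our estimate of the posterior is a form of
the Bretagnolle--Huber inequality \cite{BH}, combined with the divergence
decomposition as in \cite[Chapter~16]{LS}. The step that we have not seen
elsewhere is the weighted telescoping sum.

Section~\ref{sec:form} describes the model. Section~\ref{sec:lb} states the
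lower bound and proves it, and Section~\ref{sec:concl} closes the paper.

\section{Formulation of the Learning Problem}\label{sec:form}

The setting is that of \cite{GZ}. The state space $\mathcal S$ and the action
space $\mathcal A$ are finite, and the reward function
$r:\mathcal S\times\mathcal A\to[0,1]$ is known. A CTMDP $\M=(p,\lambda)$
assigns to each pair $z=(s,a)$ a distribution $p(\cdot|z)$ on $\mathcal S$
and a rate $\lambda(z)$. For $f:\mathcal S\to\mathbb R$ we write
$pf(z)=\sum_j p(j|z)f(j)$.

At step $n=0,1,\dots$, a \emph{learning algorithm} draws an action $a_n$ from
a distribution that depends only on the history
$(s_0,a_0,\tau_0,\dots,\tau_{n-1},s_n)$. It receives $r(z_n)$, where
$z_n=(s_n,a_n)$. Let $\F_n$ be generated by this history together with $a_n$.
Given $\F_n$, the holding time $\tau_n$ is exponential with rate
$\lambda(z_n)$, and the next state $s_{n+1}$ is drawn independently from
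$p(\cdot|z_n)$. Thus $a_n$ is taken at time $t_n=\sum_{k<n}\tau_k$, and
$N(T)=\#\{n\ge0:t_n\le T\}$ decisions are made in $[0,T]$. We write $\PP$ and
$\E$ for probability and expectation under $\M$, leaving the algorithm and
the initial state $s_0$ implicit.

Fix sets $\mathcal S^+(z)\subseteq\mathcal S$ and constants
$0<\lmin\le\lmax<\infty$. The class $\mathcal H$ consists of all CTMDPs with
the following two properties.

\begin{assumption}\label{as:p}
Each $p(\cdot|z)$ has support $\mathcal S^+(z)$. For every map
$\pi:\mathcal S\to\mathcal A$, the matrix $[p(j|s,\pi(s))]_{s,j}$ is
irreducible.
\end{assumption}

\begin{assumption}\label{as:rate}
Each rate $\lambda(z)$ lies in $[\lmin,\lmax]$.
\end{assumption}

Let $\rho\ge0$ be the optimal long-run reward per unit time of
$\M\in\mathcal H$. There is a bias function $h:\mathcal S\to\mathbb R$,
unique up to an additive constant, that solves the Bellman equation
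\begin{equation}\label{eq:bellman}
\max_{a\in\mathcal A}
\bigl\{r(s,a)-\rho/\lambda(s,a)+ph(s,a)-h(s)\bigr\}=0,
\qquad s\in\mathcal S;
\end{equation}
see \cite[Chapter~11]{Put}. This fact is needed to state the theorem, and it
is the only result on MDPs that we quote.

\begin{definition}
The regret by time $T$ and the expected regret by the $N$-th decision are
\[
R_T=\rho T-\sum_{n<N(T)}r(z_n),\qquad
\mathcal R_N=\E\Bigl[\rho\,t_{N-1}-\sum_{n<N}r(z_n)\Bigr].
\]
\end{definition}

\section{Instance-Dependent Regret Lower Bound}\label{sec:lb}

\subsection{Preliminaries}

The following notions come from \cite{BK,GZ}. An algorithm is \emph{uniformly
fast convergent} (UF) if $\E[R_T]=o(T^\alpha)$ as $T\to\infty$, for every
$\alpha>0$, every initial state and every model in $\mathcal H$. The
\emph{suboptimality gap} of a pair is
\begin{equation}\label{eq:gap}
\phi(s,a)=\rho/\lambda(s,a)-r(s,a)+h(s)-ph(s,a).
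\end{equation}
By \eqref{eq:bellman}, $\phi\ge0$ and every state has an action of gap zero.
Such actions are called optimal. A bar, as in $\bar\rho$, $\bar\phi$ or
$\bar\E$, marks the objects attached to a second model
$\Mb=(\bar p,\bar\lambda)$.

\begin{itemize}
\item Let $\phi(s,a)>0$. A model $\Mb\in\mathcal H$ is an \emph{alternative
at $(s,a)$} if it agrees with $\M$ at all other pairs and makes $a$ the only
optimal action at $s$, that is, $\bar\phi(s,b)>0$ for all $b\ne a$. The pairs
that have an alternative are called \emph{critical}. They form the set
$B(\M)$.

\item For an alternative at $z=(s,a)$, the Kullback--Leibler divergence
carried by one use of $z$ is
\begin{equation}\label{eq:I}
I(\M,\Mb)=\sum_{j\in\mathcal S^+(z)}p(j|z)\log\frac{p(j|z)}{\bar p(j|z)}
+\log\frac{\lambda(z)}{\bar\lambda(z)}+\frac{\bar\lambda(z)}{\lambda(z)}-1 .
\end{equation}
It is finite, and it is positive because $\Mb\ne\M$.

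\item Let $K(s,a)$ be the infimum of $I(\M,\Mb)$ over all alternatives at
$(s,a)$. With the convention $1/0=\infty$, set
\[
C(\M)=\sum_{(s,a)\in B(\M)}\frac{\phi(s,a)}{K(s,a)} .
\]
\end{itemize}

\subsection{Main result}

\begin{theorem}[Gao and Zhou {\cite[Theorem~3.1]{GZ}}]\label{thm:main}
For every UF algorithm, every $\M\in\mathcal H$ and every initial state,
\[
\liminf_{N\to\infty}\frac{\mathcal R_N}{\log N}\ge C(\M)
\qquad\text{and}\qquad
\liminf_{T\to\infty}\frac{\E[R_T]}{\log T}\ge C(\M).
\]
\end{theorem}

The whole proof is in Section~\ref{sec:proof}.

\begin{remark}
Apart from \eqref{eq:bellman}, irreducibility serves only to show that
$\bar\rho>\rho$ for an alternative. The exponential law serves only for two
estimates in Proposition~\ref{prop:regret}, and Remark~\ref{rem:smdp} shows
that finite variance is enough for both.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

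Fix an algorithm and an initial state. Let $T_N(z)=\sum_{n<N}1_{\{z_n=z\}}$
and
\begin{equation}\label{eq:G}
G_N=\E\sum_{n<N}\phi(z_n)=\sum_z\phi(z)\,\E[T_N(z)].
\end{equation}
We first show that both regrets dominate $G_N$ up to a constant.

\begin{proposition}\label{prop:regret}
For each $\M\in\mathcal H$ there is a constant $c$ such that, for all $N\ge1$
and all $T\ge 2N/\lmin$,
\[
G_N\le\mathcal R_N+c\qquad\text{and}\qquad G_N\le\E[R_T]+c .
\]
\end{proposition}

\begin{proof}
Let $H=\max h-\min h$ and $c=H+\rho/\lmin+2\max\phi$. By \eqref{eq:gap},
\[
r(z_n)+\phi(z_n)=\E[\rho\tau_n+h(s_n)-h(s_{n+1})\mid\F_n].
\]
For a bounded stopping time $\nu$, multiply by $1_{\{n<\nu\}}$ and sum to get
\begin{equation}\label{eq:wald}
\E\sum_{n<\nu}\bigl(r(z_n)+\phi(z_n)\bigr)\le\rho\,\E[t_\nu]+H .
\end{equation}
The choice $\nu=N$ gives the first claim, since $\E[\tau_{N-1}]\le1/\lmin$.

Next take $\nu=\min\{N(T),k\}$, which is a stopping time because
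$\{n<N(T)\}=\{t_n\le T\}\in\F_n$. Then $t_\nu-T$ is at most the holding time
that remains at time $T$. By memorylessness, this remainder has mean at most
$1/\lmin$. Since $r+\phi\ge0$, we may let $k\to\infty$ in \eqref{eq:wald} by
monotone convergence, and we obtain
\[
\E\sum_{n<N(T)}\phi(z_n)\le\E[R_T]+\rho/\lmin+H .
\]
The sum on the left includes all terms with $n<N$ unless $t_N>T$. So $G_N$
exceeds the left side by at most $N\,\PP(t_N>T)\max\phi$. Finally,
$\E[e^{\lmin\tau_n/2}\mid\F_n]\le2$, and Markov's inequality gives
\[
N\,\PP(t_N>T)\le N2^Ne^{-\lmin T/2}\le N(2/e)^N\le2 . \qedhere
\]
\end{proof}

Now fix a critical pair $(s,a)$ and an alternative $\Mb$ at $(s,a)$. Write
\[
I=I(\M,\Mb),\qquad m_N=\E[T_N(s,a)],\qquad
\bar G_N=\bar\E\sum_{n<N}\bar\phi(z_n).
\]
The next inequality says that an algorithm which rarely uses $(s,a)$ in $\M$
has large regret in $\Mb$.

\begin{proposition}\label{prop:key}
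There are constants $\kappa\ge\gamma>0$, independent of the algorithm, such
that for all $N\ge1$,
\begin{equation}\label{eq:key}
\frac{\gamma}{2}\,N e^{-I m_N}\le\bar G_N+\kappa\,(m_N+1).
\end{equation}
\end{proposition}

We derive it from two short lemmas. The first compares the Bellman equations
of the two models.

\begin{lemma}\label{lem:drift}
There are $\gamma>0$ and $u:\mathcal S\to[0,\infty)$ such that
\[
\gamma\le\bar\phi(x,b)+pu(x,b)-u(x)\qquad\text{for all }(x,b)\ne(s,a).
\]
\end{lemma}

\begin{proof}
Let $u=\bar h-h$, shifted by a constant so that $\min u=0$. The models agree
at $(x,b)\ne(s,a)$, so \eqref{eq:gap} gives
\begin{equation}\label{eq:diff}
\bar\phi(x,b)+pu(x,b)-u(x)=\phi(x,b)+\frac{\bar\rho-\rho}{\lambda(x,b)} .
\end{equation}
We can therefore take $\gamma=(\bar\rho-\rho)/\lmax$, provided that
$\bar\rho>\rho$. To check this, choose $\pi$ with $\phi(x,\pi(x))=0$ for all
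$x$, so that $\pi(s)\ne a$. Let $\mu$ be the stationary distribution of the
matrix $[p(j|x,\pi(x))]$, which is positive by irreducibility. Put $b=\pi(x)$
in \eqref{eq:diff} and average over $\mu$. The terms in $u$ cancel, leaving
\[
(\bar\rho-\rho)\sum_x\frac{\mu(x)}{\lambda(x,\pi(x))}
=\sum_x\mu(x)\bar\phi(x,\pi(x))\ge\mu(s)\bar\phi(s,\pi(s))>0 . \qedhere
\]
\end{proof}

The second lemma compares the laws of the two models. The supports are the
same in both, and so is the rule for choosing actions. Hence the density of
$\bar\PP$ with respect to $\PP$ on $\F_n$ is
\[
L_n=\prod_{k<n:\ z_k=(s,a)}
\frac{\bar p(s_{k+1}|s,a)\,\bar\lambda(s,a)\,e^{-\bar\lambda(s,a)\tau_k}}
     {p(s_{k+1}|s,a)\,\lambda(s,a)\,e^{-\lambda(s,a)\tau_k}} .
\]
Let $W_n=L_n/(1+L_n)$. This is the posterior probability of $\Mb$ when the
two models have equal prior weight. Note that $0<W_n\le\min\{1,L_n\}$.

\begin{lemma}\label{lem:post}
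For all $n\ge0$, we have $\E[W_n]\ge\frac12e^{-Im_n}$.
\end{lemma}

\begin{proof}
By \eqref{eq:I}, $\E[\log(L_{k+1}/L_k)\mid\F_k]=-I\,1_{\{z_k=(s,a)\}}$, so
$\E[\log L_n]=-Im_n$. Using Jensen's inequality twice, and $\E[L_n]=1$,
\[
\log\E[W_n]\ge\E[\log L_n]-\E[\log(1+L_n)]\ge-Im_n-\log2 . \qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:key}]
Take $\gamma$ and $u$ from Lemma~\ref{lem:drift}, and let
$\kappa=\gamma+\max u$. We claim that
\begin{equation}\label{eq:step}
\gamma W_n\le L_n\bar\phi(z_n)
+\E[W_{n+1}u(s_{n+1})\mid\F_n]-W_nu(s_n)+\kappa\,1_{\{z_n=(s,a)\}} .
\end{equation}
If $z_n\ne(s,a)$, then $W_{n+1}=W_n\le L_n$, and \eqref{eq:step} follows on
multiplying the inequality of Lemma~\ref{lem:drift} by $W_n$. If $z_n=(s,a)$,
the right side is at least $\kappa-\max u=\gamma\ge\gamma W_n$.

Take expectations in \eqref{eq:step} and sum over $n<N$. We have
$\E[L_n\bar\phi(z_n)]=\bar\E[\bar\phi(z_n)]$, and the terms in $u$ telescope
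to at most $\max u\le\kappa$. Thus
\[
\gamma\sum_{n<N}\E[W_n]\le\bar G_N+\kappa+\kappa\,m_N .
\]
Lemma~\ref{lem:post} and $m_n\le m_N$ now give \eqref{eq:key}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let the algorithm be UF and let $\alpha>0$. Proposition~\ref{prop:regret},
applied to $\M$ and to $\Mb$ with $T=2N/\lmin$, shows that $G_N$ and
$\bar G_N$ are $o(N^\alpha)$. So is $m_N\le G_N/\phi(s,a)$. Hence the right
side of \eqref{eq:key} is at most $N^\alpha$ for large $N$, and taking
logarithms gives
\[
I\,m_N\ge(1-\alpha)\log N+\log(\gamma/2).
\]
Since $\alpha$ and the alternative $\Mb$ are arbitrary,
$\liminf_N\E[T_N(s,a)]/\log N\ge1/K(s,a)$ for every critical pair. By
\eqref{eq:G},
\[
\liminf_{N\to\infty}\frac{G_N}{\log N}\ge C(\M).
\]
Both claims now follow from Proposition~\ref{prop:regret}. For the second,
take $N=\lfloor\lmin T/2\rfloor$, so that $\log N/\log T\to1$.
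\end{proof}

The argument has two by-products.

\begin{remark}[Finite horizons]
For every algorithm and every $N\ge1$,
\[
m_N\ge\frac1I\,
\log\frac{\gamma N}{2\bigl(\bar G_N+\kappa+\kappa I^{-1}\log N\bigr)} .
\]
If $m_N\le I^{-1}\log N$, this follows by inserting that bound on the right
of \eqref{eq:key}. Otherwise it holds because $\gamma\le\kappa$. In
particular, if the expected regret in $\Mb$ is $O(\log T)$, then
$I\,m_N\ge\log N-\log\log N-O(1)$. Bounds of this type for bandits appear in
\cite[Section~4]{GMS}.
\end{remark}

\begin{remark}[Semi-Markov models]\label{rem:smdp}
Gao and Zhou \cite{GZ} suggest that bounds on failure rates could extend
their theorem to other holding time laws. Finite variance suffices. Let the
holding time $\tau(z)>0$ at each pair have mean $1/\lambda(z)$ and variance at
most $v$. Admit alternatives whose holding time law at $(s,a)$ is equivalent
to the true one and at finite divergence from it, and put that divergence in
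place of the last three terms of \eqref{eq:I}. Proposition~\ref{prop:key} is
proved as before, with the corresponding density in $L_n$.

In Proposition~\ref{prop:regret}, Chebyshev's inequality for the martingale
$t_N-\sum_{n<N}1/\lambda(z_n)$ gives $N\,\PP(t_N>T)\le v\lmin^2$. To bound the
holding time remaining at $T$, let $\eta=\min_z\E[\min\{\tau(z),1\}]$. For an
interval $J$ of length one, $\sum_n\min\{\tau_n,1\}1_{\{t_n\in J\}}\le2$, so
the expected number of decisions in $J$ is at most $2/\eta$. Grouping the
decisions by $j=\lfloor T-t_n\rfloor$ bounds the mean remainder by
$(2/\eta)\sum_z\sum_{j\ge0}\E[(\tau(z)-j)^+]$, which is finite and does not
depend on $T$. The rest of the proof is unchanged.
\end{remark}

\section{Conclusion}\label{sec:concl}

We have proved the logarithmic regret lower bound for average-reward CTMDPs
from the Bellman equation, two telescoping sums, and the inequalities of
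Markov and Jensen. The main point is that the posterior probability of an
alternative changes only at the pair where the two models differ, so the
comparison of their Bellman equations survives the change of measure.

One question is left open by the finite-horizon bound. Its constant $\gamma$
tends to zero as the optimal reward of the alternative approaches $\rho$. It
would be interesting to optimize the alternative for each horizon, and to
learn whether the resulting second-order term can be attained.

\begin{thebibliography}{10}

\bibitem{Bal}
A.~Balsubramani, \emph{Instance-dependent sequential limits as an exact
information ledger}, arXiv:2610.42133, 2026.

\bibitem{BM}
V.~Boone and O.-A.~Maillard, \emph{The regret lower bound for communicating
Markov decision processes}, arXiv:2501.13013, 2025.

\bibitem{BH}
J.~Bretagnolle and C.~Huber, \emph{Estimation des densit\'es: risque
minimax}, Z. Wahrsch. Verw. Gebiete, 47 (1979), pp.~119--137.

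\bibitem{BK}
A.~N. Burnetas and M.~N. Katehakis, \emph{Optimal adaptive policies for
Markov decision processes}, Math. Oper. Res., 22 (1997), pp.~222--255.

\bibitem{GZ}
X.~Gao and X.~Y. Zhou, \emph{Logarithmic regret bounds for continuous-time
average-reward Markov decision processes}, arXiv:2205.11168, 2022.

\bibitem{GMS}
A.~Garivier, P.~M\'enard, and G.~Stoltz, \emph{Explore first, exploit next:
The true shape of regret in bandit problems}, Math. Oper. Res., 44 (2019),
pp.~377--399.

\bibitem{LR}
T.~L. Lai and H.~Robbins, \emph{Asymptotically efficient adaptive allocation
rules}, Adv. in Appl. Math., 6 (1985), pp.~4--22.

\bibitem{LS}
T.~Lattimore and C.~Szepesv\'ari, \emph{Bandit Algorithms}, Cambridge
University Press, 2020.

\bibitem{OPT}
J.~Ok, A.~Proutiere, and D.~Tranos, \emph{Exploration in structured
reinforcement learning}, in Advances in Neural Information Processing
Systems 31, 2018; arXiv:1806.00775.

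\bibitem{Put}
M.~L. Puterman, \emph{Markov Decision Processes: Discrete Stochastic Dynamic
Programming}, Wiley, 1994.

\end{thebibliography}

\end{document}
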